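\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tdy}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\av}{\operatorname{av}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\eps}{\varepsilon}

\title{The apparent roughness of an It\^o process}
\author{Claude}
\date{Autonomous unpublished manuscript}

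\begin{document}
\maketitle
\begin{abstract}
We ask for which It\^o processes the normalized power variation estimator of
Cont and Das returns the true roughness index $1/2$. Suppose that, as functions
of time, the drift is bounded, the volatility $\sigma$ is in $L^s$ and
$1/\sigma$ is in $L^r$. With as many blocks as observations per block, the
estimator is strongly consistent for all such processes if and only if
$1/r+2/s\le1$. For every polynomial sampling rule we compute its largest
possible limit, and we show that it has no limit point below $1/2$.
Inconsistency occurs for martingales with bounded volatility, and also for
$t+B_t^k$, $k\ge3$, where the estimator converges to $1-1/k$. We then find the
optimal conditions on $1/\sigma$ under which the normalized quadratic variation
of a stochastic integral equals $t$. If the fine grid is refined first, the
condition is integrability of $\log\log(e+1/|\sigma|)$. If both grids are
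refined together and $\sigma$ is bounded, it is integrability of $1/|\sigma|$.
The last result rests on a sharp moment inequality for self-normalized
martingales.
\end{abstract}
\par\smallskip\noindent\textbf{MSC2020:} Primary 62G05, 60G17;
Secondary 60G44, 60H05, 62G20.
{\small\tableofcontents}

\section{Recognising a diffusive path from discrete observations}

An estimate of roughness is usually compared with $1/2$, the roughness index of
a continuous It\^o process. A different value is taken as evidence against
diffusion models, notably for volatility \cite{GJR18,CD24}. This reasoning
requires that the estimator return $1/2$ when the signal is an It\^o process.
We examine this requirement for the estimator of Cont and Das \cite{CD24,CD26}.

Their statistic divides the sample into blocks and averages one ratio per
block. Each ratio is unchanged when the path is rescaled on that block, so one
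might expect the size of the volatility to be irrelevant. It is not. If $B$ is a
Brownian motion, the path $t+B_t^3$ has roughness index $1/2$, but under the
usual sampling rule the estimator converges almost surely to $2/3$.

\paragraph{Normalized power variation.}
The estimator was introduced in \cite{CD24} and is applied to realized
volatility there and in \cite{Pon26}. Consistency under a prescribed sampling
rule is proved in \cite[Theorem~3.3]{CD26}, pathwise and for any index, from
two-sided bounds on the critical power sum of every block. For an It\^o process
these bounds force the volatility to be bounded and bounded away from zero.
Consistency also holds with a fixed coarse grid, and hence along an unspecified
path-dependent diagonal \cite[Section~4.2]{CD26}. Neither result says what a
prescribed rule gives when the volatility approaches zero or is unbounded.
Statistics built from global power sums \cite{JP12,HS21} or from bounded ratios
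of increments \cite{BS11} give little weight to short periods of low
volatility. The ratios considered here can be very large in such periods.

\paragraph{Normalized quadratic variation.}
The estimating equation is motivated by the fact that the statistic at the
critical exponent, computed on $[0,t]$, should converge to $t$. In
\cite[Proposition~4.2]{CD26} this is proved when the critical variation has a
continuous positive density and the fine grid is refined first, or fast enough.
The earlier statements \cite[Theorem~2.1 and Example~3]{CD24} assert it for
every absolutely continuous variation and every Brownian stochastic integral.
We show that those two statements need a further hypothesis.

\paragraph{Self-normalized martingales.}
At exponent two, a block ratio is a squared martingale divided by the sum of its
squared increments. Exponential bounds for such ratios typically assume
conditional symmetry or involve the predictable variation as well
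\cite{PKL04,BT08,Del09}; see \cite{CQRZ26} for recent work on scale-invariant
bounds. For a continuous martingale normalized by its own bracket, the cost of
an unknown scale is an iterated logarithm \cite{GP00,PKL04}. We use the
exponential supermartingale and peeling methods of this literature. Our
martingale counterexamples use a volatility that reacts to the path. The
ability of such controls to concentrate a martingale is studied in
\cite{GPZ14}, and the idea of collecting small gains against a rare loss is
familiar from the manipulation of Sharpe ratios \cite{GISW07}.

\subsection{Contributions}
Our main result gives the exact worst case of the estimator over It\^o processes
with bounded drift, $\sigma\in L^s$ and $1/\sigma\in L^r$, for every polynomial
sampling rule (Theorems~\ref{thm:main} and~\ref{thm:sharp}). No continuity of
$\sigma$ is assumed. When the number of blocks equals the number of increments
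per block, all limit points lie almost surely between
\[
 \frac12\qquad\text{and}\qquad
 \max\Bigl\{\frac12,\ \frac{1/r+1/s}{1+1/r}\Bigr\},
\]
and the upper value is the limit for some martingale. Consistency on the whole
class is therefore equivalent to $1/r+2/s\le1$. The case covered by
\cite[Theorem~3.3]{CD26} is $r=s=\infty$.

We also determine the optimal integrability of $1/\sigma$ for normalization at
the critical exponent. It is doubly logarithmic for the iterated limit
(Theorem~\ref{thm:iterated}) and, for bounded volatility, linear for the joint
limit (Theorem~\ref{thm:joint}). The proof of the latter gives the inequality
\begin{equation}\label{eq:intro}
 \E\,\frac{M_m^2}{\sum_{j\le m}(M_j-M_{j-1})^2}
 \le\frac Cm\,\E\int_0^m\frac{\dd t}{\sigma_t},
 \qquad M=\int_0^\cdot\sigma\,\dd B,\quad0<\sigma\le1,
\end{equation}
with an absolute constant $C$. Finally, capping the block ratios makes the
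estimator consistent without any integrability of $1/\sigma$
(Corollary~\ref{cor:cap}).

\subsection{Outline}
Section~\ref{sec:setting} fixes notation and describes a typical block.
Section~\ref{sec:main} proves the bounds on the estimator, and
Section~\ref{sec:examples} shows that they are attained.
Section~\ref{sec:normalization} treats the critical exponent.

\section{Normalized power variation of an It\^o process}\label{sec:setting}
\subsection{Definitions}
Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the
usual conditions. The following assumption is in force throughout.

\begin{assumption}\label{ass:ito}
For $t\in[0,1]$, $X_t=X_0+\int_0^tb_u\,\dd u+\int_0^t\sigma_u\,\dd B_u$, where
$b$ and $\sigma$ are progressively measurable. Almost surely,
$b\in L^\infty[0,1]$, $\sigma\in L^2[0,1]$ and $\sigma_t\ne0$ for almost
every $t$.
\end{assumption}

Replacing $B$ by $\int\operatorname{sign}(\sigma)\,\dd B$, we may take
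$\sigma>0$. Let $\Tdy^K$ be the dyadic partition of level $K$. By time change,
$X$ has finite $q$-variation for every $q>2$, so its dyadic power sums of every
order $q>2$ tend to zero. Its dyadic quadratic sums converge to
$\int_0^1\sigma^2>0$ almost surely along a subsequence. Hence the variation
index of $X$ in the sense of \cite{CD26} is $2$, and its roughness index
is $1/2$.

For levels $L>K$ put
\[
 n=2^K,\qquad m=2^{L-K},\qquad h=2^{-K},\qquad\delta=2^{-L}.
\]
The $n$ intervals $I\in\Tdy^K$ are called blocks, and each contains $m$ cells
$J\in\Tdy^L$. We write $\Delta_IX$ for the increment over $I$ and
$\av_If=|I|^{-1}\int_If$. The statistic of \cite{CD24,CD26} is
\begin{equation}\label{eq:W}
 W_{L,K}(q,t)=\frac1n\sum_{I\subset[0,t]}R_I(q),\qquad
 R_I(q)=\frac{|\Delta_IX|^q}{\sum_{J\subset I}|\Delta_JX|^q},\qquad q\ge1,
\end{equation}
where we set $0/0=0$. H\"older's inequality gives $R_I(q)\le m^{q-1}$.

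\begin{definition}[Roughness estimator]
A \emph{sampling rule} is a choice $L=L(K)$ with $L-K\to\infty$. Given a rule,
write $W_K(q)=W_{L(K),K}(q,1)$. We denote by $\widehat p_K$ any solution of
$W_K(q)=1$ in $(1,\infty)$, and put $\widehat H_K=1/\widehat p_K$.
\end{definition}

Since $\ell^q$ norms decrease with $q$, the function $R_I(q)^{1/q}$ is
nondecreasing. So is $W_K(q)^{1/q}$, which is its $L^q$ norm under the uniform
probability on the blocks. As $W_K$ is continuous,
\begin{equation}\label{eq:bracket}
 W_K(q_1)<1<W_K(q_2)\quad\Longrightarrow\quad
 \text{a root exists and every root lies in }(q_1,q_2).
\end{equation}
There is thus no need to restrict the root to a compact interval. Below, $c$
and $C$ are positive constants which may change from line to line.

\subsection{Behaviour on typical blocks}
We identify a family indexed by $I\in\Tdy^K$ with a step function on $[0,1]$.
Convergence \emph{in measure} refers to Lebesgue measure, that is, to the
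proportion of blocks. Put
\[
 Z_I=h^{-1/2}\Delta_IB,\qquad v_I=\Bigl(\int_I\sigma_t^2\,\dd t\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:typical}
Fix a sampling rule. Almost surely, as $K\to\infty$,
\begin{equation}\label{eq:typical}
 \Bigl|\frac{\Delta_IX}{v_I}-Z_I\Bigr|
 +\Bigl|\frac{(\sum_{J\subset I}|\Delta_JX|^2)^{1/2}}{v_I}-1\Bigr|
 +\max_{J\subset I}\frac{|\Delta_JX|}{v_I}\longrightarrow0
 \quad\text{in measure}.
\end{equation}
Consequently, almost surely and in measure, $R_I(2)-Z_I^2\to0$, $R_I(q)\to0$
for $q<2$, and $R_I(q)\to\infty$ for $q>2$.
\end{lemma}
\begin{proof}
Let $\sigma_I$ be the average of $\sigma$ over the block preceding $I$, with
value zero on the first block. The associated step process $\sigma^K$ is
adapted. The maps $\sigma\mapsto\sigma^K$ are contractions of $L^2[0,1]$ and
converge to the identity on continuous functions, so $\sigma^K\to\sigma$ in
$L^2[0,1]$ pathwise.

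Fix $\eta\in(0,1/4)$. Call $I$ regular if $\sigma_I\ge\sqrt\eta$ and
$\int_I(\sigma-\sigma_I)^2\le\eta^3h$. The upper limit of the proportion of
nonregular blocks is at most $\Leb\{\sigma\le\sqrt\eta\}$. Put
$N=\int(\sigma-\sigma^K)\,\dd B$. Let $A_I$ be the event that $I$ is regular and
one of the following inequalities fails:
\begin{gather*}
 |\Delta_IN|^2+\sum_{J\subset I}|\Delta_JN|^2\le\eta^2h,\qquad Z_I^2\le1/\eta,\\
 \Bigl|\sum_{J\subset I}|\Delta_JB|^2-h\Bigr|\le\eta h,\qquad
 \max_{J\subset I}|\Delta_JB|\le\eta\sqrt h.
\end{gather*}
Stop $N$ when its bracket on $I$ exceeds $\eta^3h$ and apply Markov's
inequality. Conditionally on the past at the start of $I$, the probability of
$A_I$ is at most $2\eta+\eta+2/(m\eta^2)+3/(m\eta^4)$, which is below $4\eta$
for large $K$. By the Azuma--Hoeffding inequality and Borel--Cantelli,
$\limsup_Kn^{-1}\sum_I1_{A_I}\le4\eta$ almost surely.

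Suppose $I$ is regular and $A_I$ does not occur. Then
$|v_I/(\sigma_I\sqrt h)-1|\le\eta$. On $I$ we have
$\dd X=\sigma_I\,\dd B+\dd N+b\,\dd t$. The last two terms change each numerator
in \eqref{eq:typical} by at most $\eta\sqrt h+\|b\|_\infty h$. So the left side
of \eqref{eq:typical} is at most $C\sqrt\eta$ for large $K$, with $C$ absolute.
Letting $\eta\to0$ along a sequence proves \eqref{eq:typical}.

By Hoeffding's inequality, the empirical law of the $Z_I$ converges almost
surely to the standard normal law. The remaining assertions follow because
$\sum_J|\Delta_JX|^q$ is at least
$(\max_J|\Delta_JX|)^{q-2}\sum_J|\Delta_JX|^2$ for $q<2$, and at most this
quantity for $q>2$.
\end{proof}

Any inconsistency must therefore come from a vanishing proportion of blocks with
very large ratios. Bounding the ratios, in the spirit of \cite{BS11}, removes
their effect.

\begin{corollary}[A capped estimator]\label{cor:cap}
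Fix a sampling rule. Almost surely, the equation
$n^{-1}\sum_I\min\{R_I(q),2\}=1$ has a solution for large $K$, and all its
solutions in $[1,\infty)$ converge to $2$.
\end{corollary}
\begin{proof}
Let $1<q_1<2<q_2$. The proportion of blocks with $R_I(q_1)\le1/4$ and
$R_I(q_2)\ge2$ tends to one. On these blocks, monotonicity of $R_I(q)^{1/q}$
gives $R_I(q)\le1/2$ for $1\le q\le q_1$ and $R_I(q)\ge2$ for $q\ge q_2$. The
left side of the equation is continuous in $q$, and the result follows.
\end{proof}

\section{Consistency under integrability conditions}\label{sec:main}
\subsection{Bounds on the estimator}
\begin{definition}
For $0<r\le\infty$ and $2\le s\le\infty$, let $\mathcal I(r,s)$ be the class of
processes satisfying Assumption~\ref{ass:ito} for which
$1/\sigma\in L^r[0,1]$ and $\sigma\in L^s[0,1]$ almost surely. Let
$\mathcal M(r,s)$ be the subclass with $b=0$.
\end{definition}
For $a>1$ define, with $1/\infty=0$,
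\begin{equation}\label{eq:H12}
 H_1=\min\Bigl\{\frac1s+\frac1{ar},\ \frac{1/r+1/s}{1+1/r}\Bigr\},\qquad
 H_2=\min\Bigl\{\frac12+\frac{1/r-1}a,\ \frac{a-1}{a-1+ar/2}\Bigr\}.
\end{equation}
Both numbers are less than one and depend continuously on $(1/r,1/s)$.

\begin{theorem}[Range of the estimator]\label{thm:main}
Let $L(K)=\lceil aK\rceil$ with $a>1$, and let $X\in\mathcal I(r,s)$. Almost
surely, a root exists for large $K$, and every choice of roots satisfies
\begin{equation}\label{eq:main}
 \frac12\le\liminf_K\widehat H_K\le\limsup_K\widehat H_K
 \le\max\{\tfrac12,H_1,H_2\}.
\end{equation}
If $X\in\mathcal M(r,s)$, the upper bound improves to $\max\{\frac12,H_1\}$.
\end{theorem}

Theorem~\ref{thm:sharp} will show that both upper bounds are attained. Together
the two theorems give the following criterion.

\begin{corollary}[Consistency criterion]\label{cor:criterion}
Let $L(K)=\lceil aK\rceil$ with $a>1$. Then $\widehat H_K\to1/2$ almost surely
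for every $X\in\mathcal M(r,s)$ if and only if
\begin{equation}\label{eq:criterion}
 \frac{2}{r\max\{a,2\}}+\frac2s\le1.
\end{equation}
The same holds for every $X\in\mathcal I(r,s)$ if and only if
\eqref{eq:criterion} holds and $r\ge1$. For $1<a\le2$ both conditions reduce to
$1/r+2/s\le1$.
\end{corollary}
\begin{proof}
We have $H_1\le1/2$ if and only if $2/(ar)+2/s\le1$ or $1/r+2/s\le1$, which is
\eqref{eq:criterion}. We have $H_2\le1/2$ if and only if
$r\ge\min\{1,2(a-1)/a\}$. For $a\ge2$ this means $r\ge1$, and for $a\le2$
condition \eqref{eq:criterion} already implies $r\ge1$.
\end{proof}

\begin{remark}[Two special cases]
The pair $(r,s)=(\infty,2)$ shows that a positive lower bound on $|\sigma|$ is
sufficient by itself. If $\sigma$ is bounded, continuity of \eqref{eq:H12} shows
that it suffices to have $1/\sigma\in L^r$ for all $r<1$. This covers the model
$\dd S=|B'|S\,\dd B$ of \cite[Example~5]{CD24}, where $B'$ is a second Brownian
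motion. Both statements hold for every $a>1$.
\end{remark}

\subsection{Preliminary estimates}
We first write $H_1$ and $H_2$ as maxima. Put $\alpha=a-1$ and, for $x\ge0$,
\[
 g_1(x)=\frac{\alpha+x}s+\frac xr,\qquad
 g_2(x)=\alpha-\frac a2+\frac xr,\qquad
 \varphi_i(x)=\frac{\min\{\alpha,g_i(x)\}}{\alpha+x}.
\]
In the proofs, $n^{-x}$ is the proportion of exceptional blocks.

\begin{lemma}\label{lem:exponents}
For $i=1,2$, $\varphi_i(0)\le1/2$ and
$\max\{\frac12,\max_{[0,1]}\varphi_i\}=\max\{\frac12,H_i\}$.
\end{lemma}
\begin{proof}
With $z=x/(\alpha+x)\in[0,1/a]$ we have $\varphi_i=\min\{1-z,A_i(z)\}$, where
\[
 A_1(z)=\frac1s+\frac zr,\qquad A_2(z)=(1-z)\frac{\alpha-1}{2\alpha}+\frac zr.
\]
Both functions are affine and $A_i(0)\le1/2$. If $A_i$ is nondecreasing, the
maximum of $\varphi_i$ is the smaller of $A_i(1/a)$ and the value at which $A_i$
crosses $1-z$. These are the two entries in \eqref{eq:H12}. Otherwise $i=2$ and
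$r>2$, and both $\varphi_2$ and $H_2$ are below $1/2$.
\end{proof}

The next lemma is the continuous case of Burkholder's weak-type inequality
\cite{Bur66}. We include the short proof of the conditional form that we use.

\begin{lemma}\label{lem:weak}
Let $(N_t)_{t\le1}$ be a continuous square-integrable martingale with $N_0=0$,
and let $\eps>0$ be $\mathcal F_0$-measurable. Then
$\eps\,\Prob(\langle N\rangle_1\ge\eps^2\mid\mathcal F_0)
\le2\,\E(|N_1|\mid\mathcal F_0)$.
\end{lemma}
\begin{proof}
Let $\tau=1\wedge\inf\{t:|N_t|=\eps\}$. Conditionally on $\mathcal F_0$, we have
$\Prob(\tau<1)\le\E|N_\tau|/\eps$ and
$\Prob(\langle N\rangle_\tau\ge\eps^2)\le\E N_\tau^2/\eps^2\le\E|N_\tau|/\eps$.
Finally $\E|N_\tau|\le\E|N_1|$.
\end{proof}

The third lemma is a variant of the exponential inequalities in
\cite{BT08,Del09}, with conditional moments of order $s$ in place of conditional
variances. We write $\E_{j-1}$ for conditional expectation given the past before
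step $j$, and $\|\cdot\|_q$ for the $\ell^q$ norm on $\mathbb R^m$.

\begin{lemma}\label{lem:deviation}
Let $Y=(Y_1,\dots,Y_m)$ be martingale differences in $L^s$, $2\le s<\infty$, and
let $u,z>0$. Outside an event of probability at most $3e^{-z}$, the inequality
$\sum_j\E_{j-1}|Y_j|^s\le(u/2)^s$ implies
\[
 \Bigl|\sum_jY_j\Bigr|\le(z+1)u+\frac{\|Y\|_2^2}u,\qquad
 \sum_j\E_{j-1}|Y_j|\le2\|Y\|_1+2(z+1)u.
\]
\end{lemma}
\begin{proof}
For all real $y$,
\[
 e^{y-y^2}\le1+y+|2y|^s,\qquad e^{-|y|}\le1-|y|/2+|2y|^s.
\]
For the first, use $\log(1+y)\ge y-y^2$ when $y\ge-1/2$. For the second, use
$e^{-|y|}\le1-|y|/2$ when $|y|\le1$. In the remaining cases the left sides are
at most one and the right sides at least one. With
$A=\sum_j\E_{j-1}|2Y_j/u|^s$, successive conditioning shows that the three
variables
\[
 \exp\Bigl(\pm\frac{\sum_jY_j}u-\frac{\|Y\|_2^2}{u^2}-A\Bigr),\qquad
 \exp\Bigl(\frac{\sum_j\E_{j-1}|Y_j|}{2u}-\frac{\|Y\|_1}u-A\Bigr)
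\]
have expectation at most one. Apply Markov's inequality to each.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $H^*$ denote the relevant upper bound. By Lemma~\ref{lem:typical},
$W_K(q)\to\infty$ almost surely for $q>2$. In view of \eqref{eq:bracket}, it
remains to show that $W_K(q)\to0$ almost surely for each fixed $q\in(1,1/H^*)$.
Such a $q$ is less than $2$.

The classes grow when $r$ and $s$ decrease, and $H^*$ is continuous, so we may
assume $r,s<\infty$. We may also localize: set $\sigma=1$ after the time at which
$\int_0^t(\sigma^s+\sigma^{-r})$ reaches a large constant, and truncate $b$ at a
large constant. The modified processes agree with $X$ on events whose
probabilities tend to one. We therefore assume that
$\int_0^1(\sigma^s+\sigma^{-r})$ is bounded and that $|b|\le\beta$ for a
constant $\beta$, with $\beta=0$ in the class $\mathcal M(r,s)$.

\smallskip\noindent\emph{Moments on a block.}
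For a block $I$ with consecutive cells $J_1,\dots,J_m$, put
\[
 Y_j=\delta^{-1/2}\int_{J_j}\sigma\,\dd B,\qquad
 y_j=\delta^{-1/2}\Delta_{J_j}X,\qquad \ell_j=\E_{j-1}|Y_j|,
\]
where $\E_{j-1}$ conditions on the past at the start of $J_j$. The
Burkholder--Davis--Gundy and Jensen inequalities give
$\E|Y_j|^s\le C\,\E\av_{J_j}\sigma^s$. Let
$\eps_j=(2\E_{j-1}\av_{J_j}\sigma^{-r})^{-1/r}$. Since
$(\av_{J_j}\sigma^2)^{-r/2}\le\av_{J_j}\sigma^{-r}$, the conditional probability
that $\av_{J_j}\sigma^2<\eps_j^2$ is at most $1/2$. Lemma~\ref{lem:weak} then
gives $\ell_j\ge\eps_j/4$, so $\E\ell_j^{-r}\le C\,\E\av_{J_j}\sigma^{-r}$.
Define
\[
 Q_I=1+\frac1m\sum_j\bigl(|Y_j|^s+\E_{j-1}|Y_j|^s+\ell_j^{-r}\bigr),\qquad
 U_I=(mQ_I)^{1/s}.
\]
The expectation of $n^{-1}\sum_IQ_I$ is bounded in $K$. By Markov's inequality
and Borel--Cantelli, almost surely for large $K$,
\begin{equation}\label{eq:budget}
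 \frac1n\sum_IQ_I\le K^2.
\end{equation}
By the definition of $Q_I$ and Jensen's inequality,
\[
 \|Y\|_\infty\le U_I,\qquad\sum_j\E_{j-1}|Y_j|^s\le U_I^s,\qquad
 \sum_j\ell_j\ge mQ_I^{-1/r}.
\]

\smallskip\noindent\emph{Estimates valid on all blocks.}
Apply Lemma~\ref{lem:deviation} with $z=K$ to every block and every $u=2^k$,
$0\le k\le2L$. The total exceptional probability $3(2L+1)2^Ke^{-K}$ is summable.
Under \eqref{eq:budget} we have $1\le U_I\le K2^{L/2}$ and $\|Y\|_2\le K2^L$.
For large $K$ we can therefore take for $u$ the first power of two above
$2U_I+\|Y\|_2$ in the first inequality of the lemma, and the first above $2U_I$
in the second. Put $T_I=U_I+\beta m\sqrt\delta$ and note that
$\|y-Y\|_1\le\beta m\sqrt\delta$. We obtain a constant $C_1\ge1$ such that,
almost surely, for large $K$ and every block,
\begin{equation}\label{eq:allblocks}
 \Bigl|\sum_jy_j\Bigr|\le C_1K(\|y\|_2+T_I),\qquad
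 mQ_I^{-1/r}\le2\|y\|_1+C_1KT_I,\qquad\|y\|_\infty\le T_I.
\end{equation}

\smallskip\noindent\emph{A bound for each ratio.}
Set $G_I=m^{-1}\min\{m,T_IQ_I^{1/r}\}^q$. We claim that
\begin{equation}\label{eq:ratio}
 R_I(q)\le CK^2\bigl(G_I+G_I^{1-q/2}\bigr).
\end{equation}
If $T_IQ_I^{1/r}\ge m/(2C_1K)$, this follows from $R_I(q)\le m^{q-1}$. Otherwise
the second inequality in \eqref{eq:allblocks} gives
$\|y\|_1\ge mQ_I^{-1/r}/4$. Then $\|y\|_q^q\ge4^{-q}mQ_I^{-q/r}$ by H\"older's
inequality, so that
\[
 \frac{T_I^q}{\|y\|_q^q}\le4^qG_I,\qquad
 \frac{\|y\|_2^q}{\|y\|_q^q}
 \le\Bigl(\frac{\|y\|_\infty^q}{\|y\|_q^q}\Bigr)^{1-q/2}\le(4^qG_I)^{1-q/2}.
\]
Here we used $\|y\|_2^2\le\|y\|_\infty^{2-q}\|y\|_q^q$. The first inequality in
\eqref{eq:allblocks} now gives \eqref{eq:ratio}.

\smallskip\noindent\emph{Summation.}
Write $Q_I=n^x$. By \eqref{eq:budget}, $0\le x\le1+o(1)$ uniformly in $I$. Since
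$m=n^{\alpha+o(1)}$ and $\delta=n^{-a+o(1)}$,
\[
 U_IQ_I^{1/r}=n^{g_1(x)+o(1)},\qquad m\sqrt\delta\,Q_I^{1/r}=n^{g_2(x)+o(1)}.
\]
Let $\varphi=\max\{\varphi_1,\varphi_2\}$, or $\varphi=\varphi_1$ if $\beta=0$.
Lemma~\ref{lem:exponents} and the continuity of $\varphi$ give, uniformly in $I$,
\[
 \frac{G_I}{Q_I}\le n^{(\alpha+x)(q\varphi(x)-1)+o(1)}
 \le n^{-\alpha(1-qH^*)+o(1)}.
\]
By \eqref{eq:budget}, the average of the $G_I$ is eventually bounded by a
negative power of $n$. By Jensen's inequality the same is true of the average of
the $G_I^{1-q/2}$. Averaging \eqref{eq:ratio} gives $W_K(q)\to0$.\qed

\section{It\^o processes which appear too smooth}\label{sec:examples}
\subsection{Polynomials of Brownian motion}
\begin{proposition}\label{prop:polynomial}
Let $X_t=t+B_t^k$ for an integer $k\ge2$, and let $L=2K$. Then
$\widehat H_K\to1-1/k$ almost surely.
\end{proposition}
\begin{proof}
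By It\^o's formula, the drift is continuous and $\sigma=kB^{k-1}$. Thus
$X\in\mathcal I(r,\infty)$ for all $r<1/(k-1)$. For these parameters and $a=2$
we have $H_1=H_2=1/(1+r)$, so $\limsup\widehat H_K\le1-1/k$. With the lower
bound in \eqref{eq:main}, this settles $k=2$.

Let $k\ge3$ and $\rho=h^{1/(k-1)}\ge\sqrt h$. The local time of $B$ at zero is
positive. So almost surely, for large $K$, a proportion at least $c\rho$ of the
blocks meet $\{t:|B_t|\le\rho\}$, where $c>0$ depends on the path. By L\'evy's
modulus of continuity, the oscillation of $B$ is eventually at most $K\sqrt h$
on every block and at most $K\sqrt\delta$ on every cell. On the blocks just
selected, $|B|\le2K\rho$ and hence $k|B|^{k-1}\le CK^{k-1}h$. As $\delta=h^2$,
\[
 |\Delta_IX|\ge h-CK^kh^{3/2}\ge h/2,\qquad|\Delta_JX|\le CK^k\delta.
\]
Therefore $W_K(q)\ge c\rho K^{-kq}n^{q-1}$, which diverges when $q>k/(k-1)$.
Apply \eqref{eq:bracket}.
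\end{proof}

\subsection{Attaining the bounds}
In the last example the drift dominates where the volatility is small. A
martingale can imitate a drift on a block, as follows. Let
$0<\eps\le1\le\Lambda$ and $\eta>0$. On each cell $J=[u,u+\delta]$ of the block
put
\begin{equation}\label{eq:switch}
 \tau_J=\inf\{t\ge0:\Lambda(B_{u+t}-B_u)=\eta\sqrt\delta\},\qquad
 \sigma_{u+t}=\begin{cases}\Lambda,&0\le t<\tau_J\wedge\delta,\\
 \eps,&\tau_J\wedge\delta\le t<\delta.\end{cases}
\end{equation}

\begin{lemma}\label{lem:switch}
Suppose $b=0$ and $\sigma$ is given by \eqref{eq:switch} on a block $I$. The
expected fraction of $I$ spent before the times $\tau_J$ is at most
$2\eta/\Lambda$. For $\theta>0$, with probability at least
$1-m\eta/\Lambda-2/\theta^2$, the increments $y_j=\delta^{-1/2}\Delta_{J_j}X$
satisfy
\begin{equation}\label{eq:imitate}
 \sum_jy_j\ge m\eta-\theta\eps\sqrt m,\qquad
 \|y\|_q\le m^{1/q}(\eta+\theta\eps)\quad(1\le q\le2).
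\end{equation}
If instead $b=1$ and $\sigma=\eps$ on $I$, then \eqref{eq:imitate} holds with
$\eta=\sqrt\delta$, with probability at least $1-2/\theta^2$.
\end{lemma}
\begin{proof}
The reflection principle gives $\Prob(\tau_J>t\delta)\le\eta/(\Lambda\sqrt t)$.
Integration over $t\in[0,1]$ proves the first assertion. With probability at
least $1-m\eta/\Lambda$, all $\tau_J$ are at most $\delta$. Then
$y_j=\eta+\eps\chi_j$, where
$\chi_j=\delta^{-1/2}(B_{u+\delta}-B_{u+\tau_J\wedge\delta})$ for $J=J_j$. The
$\chi_j$ are independent and centred, with variance at most one. So each of
$|\sum_j\chi_j|$ and $\|\chi\|_2$ exceeds $\theta\sqrt m$ with probability at
most $\theta^{-2}$. As $\|\chi\|_q\le m^{1/q-1/2}\|\chi\|_2$, we obtain
\eqref{eq:imitate}. In the case with drift, $y_j=\sqrt\delta+\eps\chi_j$ with
independent standard normal $\chi_j$, and the same argument applies.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
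Let $L(K)=\lceil aK\rceil$ with $a>1$. There is a square-integrable martingale
in $\mathcal M(r,s)$ for which $\widehat H_K\to\max\{\frac12,H_1\}$ almost
surely. There is a process in $\mathcal I(r,s)$ for which
$\widehat H_K\to\max\{\frac12,H_1,H_2\}$ almost surely.
\end{theorem}
\begin{proof}
If the asserted limit is $1/2$, take $X=B$. By Theorem~\ref{thm:main} it then
suffices, for each $i$ with $H_i>1/2$, to construct a process in the class with
$\liminf\widehat H_K\ge H_i$, which is a martingale if $i=1$. Note that
$H_i>1/2$ forces $r<\infty$.

By Lemma~\ref{lem:exponents} there is $x\in(0,1]$ with $\varphi_i(x)=H_i$. For
each large $K$ choose a union $E_K\subset(1/(K+1),1/K)$ of
$\lceil n^{1-x}\rceil$ blocks of level $K$. These sets are disjoint. Put
\[
 Q=n^x/K^2\ge1,\qquad\eps=Q^{-1/r},\qquad\text{so that}\quad|E_K|\,Q\le2/K^2.
\]
Let $X_0=0$ and let $\sigma=1$ outside the sets $E_K$.
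\begin{itemize}
\item If $i=1$, let $b=0$. On $E_K$ use \eqref{eq:switch} at level $L(K)$, with
$\Lambda=(mQ)^{1/s}$ and $\eta=\Lambda/(mK^2)$.
\item If $i=2$, let $b=1$, let $\sigma=\eps$ on $E_K$, and put
$\eta=\sqrt\delta$.
\end{itemize}
In both cases $\int_{E_K}\sigma^{-r}\le2/K^2$. If $i=2$ or $s=\infty$, then
$\sigma\le1$. Otherwise Lemma~\ref{lem:switch} gives
$\E\int_{E_K}\sigma^s\le|E_K|(1+2Q/K^2)$, which is summable. So $X$ belongs to
the required class, and is a square-integrable martingale if $i=1$.

Take $\theta=K$ in Lemma~\ref{lem:switch}. Each block of $E_K$ violates
\eqref{eq:imitate} with probability at most $3/K^2$. By Markov's inequality and
Borel--Cantelli, almost surely at least half of these blocks satisfy
\eqref{eq:imitate} for all large $K$. In both constructions
$m\eta/\eps=n^{g_i(x)+o(1)}$, and $g_i(x)\ge(\alpha+x)H_i>\alpha/2$. Hence
$m\eta\ge2K\eps\sqrt m$ eventually. For $q\le2$, these blocks then satisfy
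\[
 R_I(q)\ge\frac{(m\eta/2)^q}{m(\eta+K\eps)^q}
 \ge\frac{\min\{m,m\eta/\eps\}^q}{(4K)^qm}.
\]
Their proportion is at least $n^{-x}/2$, so
$W_K(q)\ge n^{(\alpha+x)(qH_i-1)+o(1)}$. This diverges for $1/H_i<q\le2$, and
\eqref{eq:bracket} completes the proof.
\end{proof}

Taking $s=\infty$ and varying $r$, we see that for each $a>1$ every number in
$[1/2,1)$ is the almost-sure limit of $\widehat H_K$ for some martingale with
$0<\sigma\le1$.

\section{Normalization at the critical exponent}\label{sec:normalization}
In this section $b=0$, and $\Phi:[0,\infty)\to[0,\infty)$ denotes a
nondecreasing function. We ask which conditions of the form
$\int_0^1\Phi(1/\sigma_t)\,\dd t<\infty$ ensure that $W_{L,K}(2,t)$ converges to
$t$. Kolmogorov's inequality and Borel--Cantelli give
\begin{equation}\label{eq:chi}
 \sup_{t\le1}\Bigl|\frac1n\sum_{I\subset[0,t]}Z_I^2-t\Bigr|\longrightarrow0
 \quad\text{almost surely}.
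\end{equation}
By Lemma~\ref{lem:typical}, the question is one of uniform integrability.

\subsection{The iterated limit}
For fixed $K$, the statistic $W_{L,K}(2,t)$ converges in probability as
$L\to\infty$ to
\[
 w^K(t)=\frac1n\sum_{I\subset[0,t]}\zeta_I,\qquad
 \zeta_I=\frac{|\Delta_IX|^2}{v_I^2}.
\]
The limit of $w^K$ is the normalized quadratic variation of \cite{CD24,CD26}.

\begin{theorem}[Normalized quadratic variation]\label{thm:iterated}
\leavevmode
\begin{enumerate}
\item If $\int_0^1\log\log(e+1/\sigma_t)\,\dd t<\infty$ almost surely, then
$\sup_t|w^K(t)-t|\to0$ almost surely.
\item If $\liminf_{x\to\infty}\Phi(x)/\log\log x=0$, there is a volatility with
$0<\sigma\le1$ and $\int_0^1\Phi(1/\sigma_t)\,\dd t$ bounded, such that
$w^K(1)\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $k\in\mathbb Z$ let $u_k=2^k\sqrt h$, and define
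\[
 \xi_I=\sup_{k\in\mathbb Z}\Bigl(\frac{|\Delta_IX|^2}{2u_k^2}1_{\{v_I\le u_k\}}
 -2\log(1+|k|)\Bigr)\ge0.
\]
Conditionally on the past at the start of $I$, the exponential inequality for
continuous local martingales \cite[Chapter~IV]{RY99} states that
$\Prob(|\Delta_IX|\ge y,\ v_I\le u)\le2e^{-y^2/(2u^2)}$. Summing over $k$, the
conditional probability of $\{\xi_I>z\}$ is at most $Ce^{-z}$. Chebyshev's
inequality for martingale differences and Borel--Cantelli now show that
$n^{-1}\sum_I(\xi_I^2+Z_I^4)$ is almost surely bounded in $K$.

Let $\bar\sigma_I=v_I/\sqrt h$ and $\psi(y)=\log\log(e+1/y)$. Choosing $k$ with
$u_k/2<v_I\le u_k$ gives
\[
 \zeta_I\le8\xi_I+16\log(2+|\log_2\bar\sigma_I|)
 \le8\xi_I+C\bigl(1+\bar\sigma_I^2+\psi(2\bar\sigma_I)\bigr).
\]
We have $\sigma\le2\bar\sigma_I$ on at least three quarters of $I$, and $\psi$
is nonnegative and decreasing. Hence
$\psi(2\bar\sigma_I)\le\frac43\av_I\psi(\sigma)$, and
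\[
 \zeta_I\le8\xi_I+C\av_If,\qquad f=1+\sigma^2+\psi(\sigma)\in L^1[0,1].
\]
The dyadic averages of an integrable function are uniformly integrable. So,
almost surely, the step functions $\zeta_I-Z_I^2$ are uniformly integrable on
$[0,1]$. They tend to zero in measure by \eqref{eq:typical}, hence in $L^1$. Now
use \eqref{eq:chi}.

(2) Choose $x_i$, $i\ge1$, such that $l_i=\log\log x_i$ satisfies
$l_i\ge4^i(1+\Phi(x_i))$ and $l_{i+1}\ge4l_i$. The integers
$K_i=\lfloor\log_2(2^{-i}l_i)\rfloor\ge1$ increase strictly, and $h_i=2^{-K_i}$
satisfies
\[
 h_i\Phi(x_i)\le2^{1-i},\qquad h_il_i\ge2^i.
\]
The blocks $I_i=[h_i,2h_i]\in\Tdy^{K_i}$ do not overlap. Put
$\lambda_i=\sqrt{l_i/2}$ and
\[
 \tau_i=\inf\{t\ge h_i/x_i^2:\ |B_{h_i+t}-B_{h_i}|\ge\lambda_i\sqrt t\}.
\]
Let $\sigma=1/x_i$ on $[h_i+\tau_i,2h_i)$, and $\sigma=1$ elsewhere. Then
$\int_0^1\Phi(1/\sigma)\le\Phi(1)+2$.

Consider the times $h_i+4^jh_i/x_i^2$ for $0\le j\le\lfloor\log_2x_i\rfloor$. If
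$\tau_i>h_i$, all standardized increments of $B$ between consecutive such times
are smaller than $\sqrt3\lambda_i$ in absolute value. These increments are
independent, and each exceeds that level with probability
$(\log x_i)^{-3/4+o(1)}$. Hence $\Prob(\tau_i\le h_i)\to1$. On this event,
\[
 v_{I_i}^2\le\tau_i+h_i/x_i^2\le2\tau_i,\qquad
 |\Delta_{I_i}X|\ge\sqrt{\tau_i}\,(\lambda_i-|\chi_i|),
\]
where $\chi_i=h_i^{-1/2}(B_{2h_i}-B_{h_i+\tau_i\wedge h_i})$ has second moment
at most one. With probability tending to one,
$w^{K_i}(1)\ge h_i\lambda_i^2/8\ge2^{i-4}$.
\end{proof}

\begin{remark}[Absolute continuity is not sufficient]
When $\sigma\le1$, the dyadic quadratic sums at dyadic times have mean square
error $O(2^{-L})$, so they converge almost surely. Almost every path in (2) thus
has a Lipschitz, strictly increasing quadratic variation along the dyadic
partitions, while $\limsup_Kw^K(1)=\infty$. This is a counterexample to
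\cite[Theorem~2.1 and Example~3]{CD24} as stated. It does not affect
\cite[Proposition~4.2]{CD26}.
\end{remark}

\subsection{A moment inequality for self-normalized martingales}
For the joint limit, the logarithmic losses in \eqref{eq:allblocks} must be
removed.

\begin{proposition}\label{prop:moment}
Let $M=\int_0^\cdot\sigma\,\dd B$ on $[0,m]$, where $m$ is a positive integer and
$0<\sigma\le1$. Put $Y_j=M_j-M_{j-1}$, $V=\|Y\|_2$ and $R=M_m^2/V^2$. For
$\Gamma\ge1$ let
\[
 \gamma=\frac1m\,\E\int_0^m(\sigma_t^{-1}-\Gamma)_+\,\dd t.
\]
There is an absolute constant $C$ such that
\begin{equation}\label{eq:moment}
 \E(R-\lambda)_+\le C\Bigl(\frac{\Gamma^2}\lambda+\gamma\Bigr),
 \qquad\lambda\ge4.
\end{equation}
In particular, the choice $\Gamma=1$, $\lambda=4$ gives \eqref{eq:intro}.
\end{proposition}
\begin{proof}
We may assume $\gamma<\infty$. All constants below are absolute. Apply It\^o's
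formula to the third and fourth powers of $|M_t-M_{j-1}|$. Since $\sigma\le1$
and $|M_t-M_{j-1}|$ is a submartingale,
\begin{equation}\label{eq:ito-moments}
 \E_{j-1}|Y_j|^3\le3\,\E_{j-1}|Y_j|,\qquad\E_{j-1}Y_j^4\le6\,\E_{j-1}Y_j^2.
\end{equation}

\smallskip\noindent\emph{The numerator.}
The function $e^{y-y^2}$ has a bounded third derivative, so
\[
 e^{y-y^2}\le1+y-y^2/2+C|y|^3\le1+y-y^2/4+C^2y^4.
\]
By \eqref{eq:ito-moments} there is $\theta_0\in(0,1]$ such that
$\E_{j-1}\exp(\theta Y_j-\theta^2Y_j^2)\le1$ for $|\theta|\le\theta_0$. Let
$v\ge1$ and take $\theta=\pm\theta_0/v$. For every integer $0\le k<m$ and every
$\mathcal F_k$-measurable $z\ge0$, we obtain
\begin{equation}\label{eq:numerator}
 \Prob\bigl(|M_m-M_k|\ge zv,\ V\le v\mid\mathcal F_k\bigr)\le Ce^{-\theta_0z}.
\end{equation}

\smallskip\noindent\emph{The denominator.}
For $0<\theta\le1$ let $p_k=\E\exp(-\theta\sum_{j\le k}|Y_j|)$. We claim that
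\begin{equation}\label{eq:laplace}
 p_k\le e^{-c\theta k/\Gamma}+\frac{Cm\gamma}{\theta k^2},\qquad1\le k\le m.
\end{equation}
By \eqref{eq:ito-moments},
$\E_{j-1}[|Y_j|1_{\{|Y_j|\le3\}}]\ge\frac23\E_{j-1}|Y_j|$, and so
$\E_{j-1}(1-e^{-\theta|Y_j|})\ge c\theta\,\E_{j-1}|Y_j|$. Write
$v_j^2=\int_{j-1}^j\sigma^2$ and $\gamma_j=\E\int_{j-1}^j(\sigma^{-1}-\Gamma)_+$,
and let $0<\eps\le1/(2\Gamma)$. If $v_j<\eps$, Jensen's inequality gives
$\int_{j-1}^j(\sigma^{-1}-\Gamma)_+\ge1/(2\eps)$. Thus
$\Prob(v_j<\eps)\le2\eps\gamma_j$. Lemma~\ref{lem:weak} now yields
\[
 p_{j-1}-p_j\ge c\theta\eps\,
 \E\Bigl[e^{-\theta\sum_{i<j}|Y_i|}1_{\{v_j\ge\eps\}}\Bigr]
 \ge c\theta\eps\,(p_{j-1}-2\eps\gamma_j).
\]
At least $k/2$ indices $j\le k$ satisfy $\gamma_j\le g:=2m\gamma/k$. For these,
take $\eps=\min\{1/(2\Gamma),p_{j-1}/(4g)\}$, with $1/0=\infty$. According to
which term is smaller, we get
\[
 p_j\le(1-c\theta/\Gamma)\,p_{j-1}\qquad\text{or}\qquad
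 \frac1{p_j}-\frac1{p_{j-1}}\ge\frac{p_{j-1}-p_j}{p_{j-1}^2}\ge\frac{c\theta}g.
\]
One alternative occurs at least $k/4$ times, and $(p_j)$ is nonincreasing. This
proves \eqref{eq:laplace}. Take $k=m$ and $\theta=z/m$, and use
$\|Y\|_1\le\sqrt m\,V$. Markov's inequality gives
\begin{equation}\label{eq:smallball}
 \Prob(V\le\sqrt m/z)\le C\bigl(e^{-cz/\Gamma}+\gamma/z\bigr),\qquad0<z\le m.
\end{equation}

Since $R\le m$, it remains to estimate $\Prob(R>\lambda)$ for
$4\le\lambda\le m$.

\smallskip\noindent\emph{The case $V>1$.}
Let $v_*=\max\{1,\sqrt m/\lambda^2\}$. The event $\{1<V\le v_*\}$ is empty
unless $\lambda^2<\sqrt m$, and then \eqref{eq:smallball} bounds its probability
by $C(\Gamma+\gamma)/\lambda^2$. The range $(v_*,\sqrt m]$ is covered by at most
$C\log\lambda$ intervals $(v/2,v]$ with $v\ge1$. If $V\in(v/2,v]$ and
$R>\lambda$, then $|M_m|\ge\sqrt\lambda\,v/2$. By \eqref{eq:numerator}, each
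interval contributes at most $Ce^{-c\sqrt\lambda}$. If $V>\sqrt m$ and
$R>\lambda$, then $|M_m|>\sqrt{\lambda m}$, which has probability at most
$2e^{-\lambda/2}$. Altogether,
\begin{equation}\label{eq:largeV}
 \Prob(R>\lambda,\ V>1)\le C(\Gamma+\gamma)/\lambda^2.
\end{equation}

\smallskip\noindent\emph{The case $V\le1$.}
Put $A=(m/\lambda)^{1/4}\ge1$. Taking $z=\lambda A\le m$ in
\eqref{eq:smallball},
\begin{equation}\label{eq:tinyV}
 \Prob(V\le A/\sqrt\lambda)
 \le C\Bigl(e^{-c\lambda/\Gamma}+\frac\gamma{\lambda A}\Bigr).
\end{equation}
Suppose now that $R>\lambda$ and $A/\sqrt\lambda<V\le1$. Let
$k=\lfloor\lambda/4\rfloor\ge\lambda/8$. By Cauchy--Schwarz,
$|M_k|\le\sum_{j\le k}|Y_j|\le\frac12\sqrt\lambda\,V$. Therefore
\[
 |M_m-M_k|\ge\tfrac12\sqrt\lambda\,V\ge\tfrac14A+\tfrac12\sum_{j\le k}|Y_j|.
\]
The right side is $\mathcal F_k$-measurable. Apply \eqref{eq:numerator} with
$v=1$, and then \eqref{eq:laplace} with $\theta=\theta_0/2$. As
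$m/\lambda^2=A^4/\lambda$,
\begin{equation}\label{eq:smallV}
 \Prob(R>\lambda,\ A/\sqrt\lambda<V\le1)
 \le Ce^{-cA}\Bigl(e^{-c\lambda/\Gamma}+\frac{\gamma A^4}\lambda\Bigr)
 \le C\Bigl(e^{-c\lambda/\Gamma}+\frac\gamma{\lambda A}\Bigr).
\end{equation}
Adding \eqref{eq:largeV}--\eqref{eq:smallV} gives
\[
 \Prob(R>\lambda)\le C\Bigl(\frac{\Gamma^2+\gamma}{\lambda^2}
 +\frac\gamma{\lambda^{3/4}m^{1/4}}\Bigr).
\]
Integrating this tail bound up to $m$ proves \eqref{eq:moment}.
\end{proof}

\subsection{The joint limit}
\begin{theorem}[Normalization of the discrete statistic]\label{thm:joint}
\leavevmode
\begin{enumerate}
\item If $X\in\mathcal M(1,\infty)$, then $\sup_t|W_{L,K}(2,t)-t|\to0$ in
probability as $K\to\infty$ and $L-K\to\infty$, at arbitrary relative rates.
\item If $\liminf_{x\to\infty}\Phi(x)/x=0$, there is a volatility with
$0<\sigma\le1$ and $\int_0^1\Phi(1/\sigma_t)\,\dd t$ bounded, such that
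$W_{2K,K}(2,1)\to\infty$ in probability along a subsequence.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Every admissible sequence of pairs $(K,L)$ has a subsequence which is part of
a sampling rule, so we may fix a rule. By localization and scale invariance we
may assume that $\sigma\le1$ and $\E\int_0^1\sigma^{-1}<\infty$. Brownian
scaling and Proposition~\ref{prop:moment}, applied to each block, give
\[
 \frac1n\sum_I\E(R_I(2)-\lambda)_+
 \le C\Bigl(\frac{\Gamma^2}\lambda+\E\int_0^1(\sigma_t^{-1}-\Gamma)_+\,\dd t\Bigr).
\]
Letting $\lambda\to\infty$ and then $\Gamma\to\infty$ shows that the step
functions $R_I(2)$ are uniformly integrable on $\Omega\times[0,1]$. So are the
$Z_I^2$. Lemma~\ref{lem:typical} then gives
$n^{-1}\sum_I\E|R_I(2)-Z_I^2|\to0$, and \eqref{eq:chi} concludes the proof.

(2) Since $\Phi$ is monotone, there are strictly increasing integers $K_i\ge10$
with $\Phi(2^{K_i})\le2^{K_i-i}$, so large that $(1/(K_i+1),1/K_i)$ contains $i$
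blocks of level $K_i$. At this level $m=n=2^{K_i}$. On these $i$ blocks use
\eqref{eq:switch} with $\Lambda=1$, $\eps=1/m$ and $\eta=1/(4m)$. Let $\sigma=1$
elsewhere. Then $\int_0^1\Phi(1/\sigma)\le\Phi(1)+\sum_ii2^{-i}$.

By Lemma~\ref{lem:switch} with $\theta=3$, each of the $i$ blocks satisfies
$\sum_jy_j\ge1/8$ and $\|y\|_2\le4/\sqrt m$ with probability at least $1/2$.
Such a block has $R_I(2)\ge2^{-10}m$ and contributes at least $2^{-10}$ to
$W_{2K_i,K_i}(2,1)$. The blocks are independent, so the statistic tends to
infinity in probability.
\end{proof}

\begin{remark}[Sharpness of the moment inequality]
If $\eps\le\sigma\le1$, then \eqref{eq:intro} gives $\E R\le C/\eps$ for every
$m$. A single block of the last construction has $\E R\ge2^{-11}/\eps$. The worst
case is thus of order $1/\eps$, whereas the ratio of the extreme variances is
$1/\eps^2$.
\end{remark}

\section{Discussion}
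For a directly observed It\^o process satisfying Assumption~\ref{ass:ito}, the
asymptotic error of the estimator has one sign. A limit below $1/2$ is
incompatible with such a model. A limit above $1/2$ is compatible with it, even
when the process is a martingale with bounded volatility. The excess comes from
a vanishing proportion of blocks, on which either a true drift dominates or
skewed martingale increments imitate one. These two effects give the exponents
$H_2$ and $H_1$, and Corollary~\ref{cor:cap} removes both.

Our conditions are optimal for classes of processes. They are not necessary for
an individual process, and the extremal processes of Theorem~\ref{thm:sharp} are
built for the given sampling rule. The results are asymptotic and give no rate
of convergence. The proofs rely on the martingale property, so they do not
extend directly to integrals driven by fractional Brownian motion.

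\end{document}
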